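\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{model}[theorem]{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vz}{\bm{z}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Lsame}{L^{\mathrm{same}}}

\title{\bfseries One Nudge is Enough: A Short Proof that\\ Mismatched Data Mixing Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
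Medvedev, Lyu, Li and Srebro proved that, unless a conservation condition holds, almost every test mixture is better learned from some other training mixture. We give a direct proof of this theorem, in full generality, from a one-line identity and the fact that a nonzero polynomial in one variable has finitely many roots. The proof exhibits the better mixture: it is enough to reweight a single component. We also give short proofs of their results on independent tasks and on the optimal mixture for power law learning curves.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a quiz will ask you for one of two facts, the first with probability 80\% and the second with probability 20\%. To prepare, you may draw a few flash cards, with replacement, from a deck that you put together yourself. You remember every card you see, and you fail only if you never saw the fact you are asked for. Should 80\% of your deck carry the first fact? \emph{Does it matter how many cards you get to draw?}

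It does. If a fraction $x$ of the deck carries the first fact, then after two draws you fail with probability $0.8(1-x)^2+0.2x^2=0.16+(x-0.8)^2$. The deck should copy the quiz, and the same would be true of any other quiz. After three draws you fail with probability $0.8(1-x)^3+0.2x^3$, which is about 10.9\% at $x=0.8$ but only about 8.9\% at $x=2/3$.

\citet{medvedev2026} call the second outcome \textbf{Positive Distribution Shift} (PDS). Their main theorem (Theorem~7.2; we use the numbering of the arXiv version) says that it is the typical one. For any mixture components and any learning algorithm, either the errors obey a rigid \emph{conservation condition}, as they do with two draws, or PDS occurs for almost all test proportions. Their proof studies the constrained problem of choosing the best training mixture. It introduces a Lagrange multiplier, eliminates it by Euler's theorem on homogeneous functions, applies a zero-set theorem to the resulting $K$ multivariate rational equations, and translates these equations into the conservation condition.

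In this paper we show that no optimization problem needs to be analyzed. Write $L(\vp,\vq)=\sum_k p_kf_k(\vq)$ for the loss with test weights $\vp$ and training weights $\vq$, write $\Lsame(\vp)=L(\vp,\vp)$, and let $\vu_i$ be the $i$th coordinate vector. Because $L$ is linear in the test weights,
\begin{equation}\label{eq:nudge}
L(\vp,\vp+t\vu_i)=\Lsame(\vp+t\vu_i)-t\,f_i(\vp+t\vu_i).
\end{equation}
So nudging the $i$th training weight changes the loss at the rate $\partial_i\Lsame-f_i$. The conservation condition says precisely that these rates are zero. If one of them is nonzero somewhere then, being a polynomial, it is nonzero almost everywhere, and a nudge against its sign lowers the loss. This is the entire argument. We state the theorem in Section~\ref{sec:general}, and its complete proof is Appendix~\ref{app:main}.

Before that, in Section~\ref{sec:power}, we revisit the same authors' formula for the optimal mixture under power law learning curves, whose proof is the longest in their paper. Here too it pays to differentiate the exact loss: doing so removes the need to solve an approximate problem and compare minimizers. The two sections can be read independently.

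\section{Setup}\label{sec:setup}

\paragraph{Components and Algorithm.} We work in the framework of \citet{medvedev2026}. There are $K$ distributions $\cD_1,\dots,\cD_K$, a loss function, and an algorithm $\cA$ that turns a sequence of $N$ examples into a model. For $\vz\in[K]^N$, let $c_k(\vz)$ be the expected loss of this model on $\cD_k$ when the examples are independent and the $j$th one comes from $\cD_{z_j}$. These expectations are taken to be finite, as is implicit in the original statements. The algorithm may be randomized and may depend on the order of the examples.

\paragraph{Training Weights.} Let $|\vq|=\sum_kq_k$ and $\Delta=\{\vq\in\R^K_{\ge0}:|\vq|=1\}$. Training with weights $\vq\in\R^K_{\ge0}\setminus\{\bm0\}$ means drawing the examples i.i.d.\ from $\sum_k(q_k/|\vq|)\cD_k$. By the law of total expectation, the resulting error on component $k$ is
\begin{equation}\label{eq:f}
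f_k(\vq)=|\vq|^{-N}\sum_{\vz\in[K]^N}c_k(\vz)\,q_{z_1}\cdots q_{z_N}.
\end{equation}
The right side is smooth on the half-space $|\vq|>0$, so derivatives also make sense where some weights vanish.

\paragraph{Matched and Optimal Losses.} For test weights $\vp$, put
\[
L(\vp,\vq)=\sum_{k=1}^Kp_kf_k(\vq),\qquad \Lsame(\vp)=L(\vp,\vp),\qquad L^*(\vp)=\min_{\vq\in\Delta}L(\vp,\vq).
\]
PDS occurs at $\vp\in\Delta$ if $L^*(\vp)<\Lsame(\vp)$. A subset of $\Delta$ is \emph{null} if its $(K-1)$-dimensional Lebesgue measure is zero.

\paragraph{Independent Tasks.} The tasks are \emph{independent} if $c_k(\vz)=e_k(n_k)$ depends only on the number $n_k$ of entries of $\vz$ equal to $k$. The main theorem does not assume this. When it holds, $f_k(\vq)=g_k(q_k/|\vq|)$, where
\begin{equation}\label{eq:g}
g_k(x)=\E\,e_k(\Bin(N,x))=\sum_{n=0}^Ne_k(n)\binom Nn x^n(1-x)^{N-n}.
\end{equation}

\section{Power Law Tasks}\label{sec:power}

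We start with a family of learning curves for which the best mixture can be computed.

\begin{model}[Power Law Learning Curves]\label{model:power}
The tasks are independent and $e_k(n)=A_k/(n^{\alpha_k}+B_k)$, with $A_k,B_k,\alpha_k>0$. The smallest exponent is $\alpha$, and the tasks attaining it are numbered $1,\dots,S$.
\end{model}

We write $a\simeq b$ if $a/b=1+O(N^{-\varepsilon})$ as $N\to\infty$, for some $\varepsilon>0$ depending only on the exponents. The implied constant may depend on $\vp$ and on the parameters of the model.

\begin{theorem}[Best Mixture And Its Loss For Power Laws]\label{thm:power}
In Model~\ref{model:power}, let $\vp\in\Delta$ have positive entries and put $Z=\sum_{k\le S}(\alpha p_kA_k)^{1/(\alpha+1)}$. Every minimizer $\vq^*\in\Delta$ of $L(\vp,\cdot)$ satisfies
\[
q_k^*\simeq N^{-\frac{\alpha_k-\alpha}{\alpha_k+1}}\left(\frac{\alpha_kp_kA_k}{Z^{\alpha+1}}\right)^{\frac1{\alpha_k+1}}\qquad\text{for all }k\in[K],
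\]
and
\[
\Lsame(\vp)\simeq N^{-\alpha}\sum_{k\le S}p_k^{1-\alpha}A_k,\qquad L^*(\vp)\simeq N^{-\alpha}\,\frac{Z^{\alpha+1}}{\alpha}.
\]
\end{theorem}

This gives Theorem~3.2 of \citet{medvedev2026}, where the constant $Z^{\alpha+1}/\alpha$ appears in expanded form. It also gives a polynomial rate for $\vq^*$ and drops their assumption $\alpha_k\le1$. Requiring $\vp>0$ loses nothing: all the $g_k$ are strictly decreasing, so a task with $p_k=0$ gets no weight at a minimizer and can be deleted.

The original proof replaces each count by its mean, solves the approximate problem, and then needs a stability argument to return to the true minimizer. That argument is written out for $k\le S$. We instead observe that the marginal gains of all tasks agree at the \emph{true} minimizer, and only then approximate. This handles all $K$ coordinates together. The proof of Theorem~\ref{thm:power} is in Appendix~\ref{app:power}.

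\section{One Nudge is Almost Always Enough}\label{sec:general}

We now drop all assumptions on the learning curves and allow any transfer or interference between components. The exceptional case is Condition~7.1 of \citet{medvedev2026}.

\begin{condition}[Conservation]\label{cond}
The identity $\partial_i\Lsame=f_i$ holds throughout $\R^K_{\ge0}\setminus\{\bm0\}$ for every $i\in[K]$.
\end{condition}

\begin{theorem}[Reweighting One Component Almost Always Helps]\label{thm:main}
Fix any components $\cD_1,\dots,\cD_K$, any algorithm $\cA$ and any $N$. If Condition~\ref{cond} fails, then there is a null set $U\subset\Delta$ such that
\[
L^*(\vp)<\Lsame(\vp)\qquad\text{for all }\vp\in\Delta\setminus U.
\]
Moreover, there is one index $i$ such that, for each of these $\vp$, some training mixture of the form $(\vp+t\vu_i)/(1+t)$ has loss below $\Lsame(\vp)$.
\end{theorem}

The first assertion is their Theorem~7.2, and the second comes with our proof. From their argument we keep the observation \eqref{eq:f} that the errors are polynomial on $\Delta$. Some such input is necessary, because smoothness is not enough. Indeed, take $K=2$ and $f_1=f_2=\varphi(q_1/|\vq|)$, where $\varphi\ge0$ is smooth, nonconstant, and zero on a subinterval of $[0,1]$. Then conservation fails, yet matching is optimal on that whole interval.

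For independent tasks, identity \eqref{eq:nudge} also shows that conservation is degenerate. The next two statements are Lemma~7.3 and Corollary~7.4 of \citet{medvedev2026}.

\begin{lemma}[Conservation Without Transfer]\label{lem:indep}
Let $K\ge3$, and suppose that each $f_k$ has the form $f_k(\vq)=g_k(q_k/|\vq|)$. Then Condition~\ref{cond} is equivalent to every $g_k$ being constant on $[0,1]$.
\end{lemma}

\begin{corollary}[PDS For Independent Tasks]\label{cor:indep}
For $K\ge3$ independent tasks, if some $e_k$ is nonconstant on $\{0,\dots,N\}$, then PDS occurs at every $\vp\in\Delta$ outside a null set.
\end{corollary}

The original proof of the lemma equates mixed second derivatives, solves a differential equation, and rules out its logarithmic solution. We only need to set one test weight to zero. The two-draw quiz of Section~\ref{sec:intro} shows that the corollary fails for $K=2$. The proofs of Theorem~\ref{thm:main}, Lemma~\ref{lem:indep} and Corollary~\ref{cor:indep} are in Appendix~\ref{app:general}.

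\section{Related Works}

\paragraph{Helpful Distribution Shift.} The closest work is \citet{medvedev2026}. Apart from the small refinements noted above, all our statements are theirs, and we know of no other proof of their main theorem. Besides \eqref{eq:f}, we borrow their use of a Chernoff bound at distance $\mu^{3/4}$ from the mean in Lemma~\ref{lem:binom}. Earlier, \citet{gonzalez2015} showed that mismatched training distributions can beat matched ones. More recently, \citet{dai2026} described a capacity allocation model in which matching is optimal until a noise term is added, and \citet{wu2026} studied when mixing improves scaling laws in high-dimensional regression.

\paragraph{Proper Scoring Rules.} If we regard $\vq$ as a forecast and $f_k(\vq)$ as the penalty for outcome $k$, then matching is optimal for all $\vp$ exactly when $f$ is a proper scoring rule. The two-draw quiz is the score of \citet{brier1950}. The representation of proper rules as gradients of homogeneous functions is due to \citet{mccarthy1956} and \citet{hendrickson1971}, and it rests on the same linearity as \eqref{eq:nudge}. So the identity is not new in itself; it is also a finite-difference form of the product rule that ends the original proof. Our point is that starting from it makes the optimality analysis unnecessary. Restricting to lines to show that a zero set is null is likewise standard; see, e.g., \citet[Proposition~B.1]{arveson2007}.

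\paragraph{Allocation Under Power Laws.} Equalizing marginal gains is the classical way to divide a budget. \citet{kang2024} apply it to data mixing with objective $\sum_k\beta_kN_k^{-\gamma_k}$, where the counts $N_k$ are deterministic, and \citet{zhao2026} use it to derive finite-budget bounds on optimal mixtures. In Theorem~\ref{thm:power} the counts are random, and we apply the principle through the textbook derivative formula for Bernstein polynomials \citep{lorentz1953}.

\section{Summary}

The amount by which conservation fails in coordinate $i$ is exactly the rate at which the test loss responds to the $i$th training weight. This rate is a polynomial in the test proportions, so a failure at one point produces a helpful shift at almost every point. This proves the main theorem of \citet{medvedev2026} directly, and evaluating the same rate on an edge of the simplex settles the case of independent tasks. For power laws, comparing exact marginal gains yields the best mixture and its loss.

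\appendix

\section{Proofs for Power Law Tasks}\label{app:power}

We use one estimate, for both the learning curves and their decrements.

\begin{lemma}[Binomial Averages Of A Power Law]\label{lem:binom}
Let $h:\{0,1,\dots\}\to(0,\infty)$ satisfy $h(n)=cn^{-\beta}(1+O(n^{-\gamma}))$ as $n\to\infty$, where $c,\beta>0$ and $0<\gamma\le1/4$. Uniformly over binomial random variables $X$ with mean $\mu$:
\begin{enumerate}
\item[(a)] $\E h(X)=c\mu^{-\beta}(1+O(\mu^{-\gamma}))$ as $\mu\to\infty$;
\item[(b)] $\E h(X)\ge c_0(1+\mu)^{-\beta}$ for all $\mu\ge0$, where $c_0>0$ depends only on $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Chernoff's bound states that $\Pr(|X-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta<1$ \citep[Corollary~4.6]{mitzenmacher2005}. Hence $|X-\mu|<\mu^{3/4}$, and so $h(X)=c\mu^{-\beta}(1+O(\mu^{-\gamma}))$, outside an event of probability at most $2e^{-\sqrt\mu/3}$. Since $h$ is bounded, (a) follows. The sequence $h(n)(1+n)^\beta$ is positive and tends to $c$, so its infimum $c_0$ is positive. Jensen's inequality for the convex function $(1+x)^{-\beta}$ gives (b).
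\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $d_k(n)=e_k(n)-e_k(n+1)>0$ and $\gamma=\min\{\alpha,1/4\}$. Since $-e_k'(x)=\alpha_kA_kx^{\alpha_k-1}/(x^{\alpha_k}+B_k)^2$, the mean value theorem gives the second of the estimates
\[
e_k(n)=A_kn^{-\alpha_k}(1+O(n^{-\gamma})),\qquad d_k(n)=\alpha_kA_kn^{-\alpha_k-1}(1+O(n^{-\gamma})),
\]
and the first is immediate. So Lemma~\ref{lem:binom} applies to both. In particular $g_k(p_k)\simeq A_k(Np_k)^{-\alpha_k}$, which proves the formula for $\Lsame$.

\emph{The marginal gains agree.} Differentiating \eqref{eq:g} term by term gives $g_k'(x)=-N\,\E\,d_k(\Bin(N-1,x))$. For a minimizer $\vq^*$, put
\[
\mu_k=(N-1)q_k^*,\qquad m_k=p_k\,\E\,d_k(\Bin(N-1,q_k^*)).
\]
Moving weight from task $j$ to task $k$ changes the loss at the rate $N(m_j-m_k)$. Therefore
\begin{equation}\label{eq:exchange}
q_j^*>0\quad\Longrightarrow\quad m_k\le m_j\ \text{ for all }k.
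\end{equation}
Choose $j$ with $q_j^*\ge1/K$. By (b), \eqref{eq:exchange} and (a), in this order, every $k$ satisfies
\[
(1+\mu_k)^{-\alpha_k-1}=O(m_k)=O(m_j)=O(N^{-\alpha-1}).
\]
Thus every $\mu_k$ grows at least as fast as a constant times $N^{(\alpha+1)/(\alpha_k+1)}$. For large $N$ all the $q_k^*$ are therefore positive, and by \eqref{eq:exchange} the $m_k$ have a common value $\lambda=O(N^{-\alpha-1})$.

\emph{Solving for the mixture.} Part (a) now gives
\begin{equation}\label{eq:mu}
\lambda\simeq\alpha_kp_kA_k\,\mu_k^{-\alpha_k-1},\qquad\text{that is,}\qquad \mu_k\simeq(\alpha_kp_kA_k/\lambda)^{1/(\alpha_k+1)}.
\end{equation}
For $k>S$, the ratio $\mu_k/\mu_1=O\bigl(\lambda^{1/(\alpha+1)-1/(\alpha_k+1)}\bigr)$ is polynomially small in $N$. Hence
\[
N\simeq\sum_{k=1}^K\mu_k\simeq\sum_{k\le S}\mu_k\simeq Z\lambda^{-1/(\alpha+1)},
\]
so $\lambda\simeq(Z/N)^{\alpha+1}$. Substituting this into \eqref{eq:mu} gives the formula for $q_k^*\simeq\mu_k/N$. Finally, by (a) for $e_k$ and by \eqref{eq:mu},
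\[
L^*(\vp)\simeq\sum_{k=1}^Kp_kA_k\mu_k^{-\alpha_k}\simeq\lambda\sum_{k=1}^K\frac{\mu_k}{\alpha_k}\simeq\frac{\lambda N}{\alpha}\simeq N^{-\alpha}\,\frac{Z^{\alpha+1}}{\alpha}.\qedhere
\]
\end{proof}

\section{Proofs for the General Case}\label{app:general}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G_i=\partial_i\Lsame-f_i$. Since $L$ is linear in its first argument, for every $\vp\in\Delta$ we have, as $t\to0$,
\begin{equation}\label{eq:rate}
L(\vp,\vp+t\vu_i)=\Lsame(\vp+t\vu_i)-t\,f_i(\vp+t\vu_i)=\Lsame(\vp)+t\,G_i(\vp)+o(t).
\end{equation}
So if $p_iG_i(\vp)\ne0$, then for small $t$ of sign opposite to $G_i(\vp)$, the mixture $(\vp+t\vu_i)/(1+t)$ lies in $\Delta$ and has loss below $\Lsame(\vp)$.

It remains to find $i$ for which $U=\{\vp\in\Delta:p_iG_i(\vp)=0\}$ is null. By \eqref{eq:f}, each $G_i(\vp)$ is a polynomial divided by a power of $|\vp|$, and is unchanged when $\vp$ is rescaled. As Condition~\ref{cond} fails, there are thus $i$ and $\va\in\Delta$ with $G_i(\va)\ne0$. (This forces $K\ge2$, since $G_1\equiv0$ when $K=1$.) On each segment of $\Delta$ starting at $\va$, the function $G_i$ is a nonzero polynomial in one variable, so it has finitely many zeros. By polar coordinates about $\va$, the closed set $\{G_i=0\}\cap\Delta$ is null. So is the face $\{p_i=0\}$, and hence so is $U$.
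\end{proof}

\subsection{Conservation for Independent Tasks}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
If the $g_k$ are constant, then $\Lsame$ is linear with coefficients $f_k$, and Condition~\ref{cond} holds. For the converse, note that $g_k$ is a polynomial, being the restriction of $f_k$ to an edge of $\Delta$. By \eqref{eq:rate}, for $\vp\in\Delta$,
\[
G_i(\vp)=\frac{d}{dt}\bigg|_{t=0^+}\sum_{k=1}^Kp_k\,g_k\!\left(\frac{p_k+t\,\mathbf 1_{\{k=i\}}}{1+t}\right)=p_ig_i'(p_i)-\sum_{k=1}^Kp_k^2g_k'(p_k).
\]
Condition~\ref{cond} therefore gives $p_ig_i'(p_i)=p_jg_j'(p_j)$ for all $i,j$. Given $i$ and $x\in(0,1)$, put weight $x$ on $i$, weight $0$ on some $j\ne i$, and weight $1-x$ on a third component. Then $xg_i'(x)=0$, so $g_i$ is constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
Let $n\le N$ be the least index with $e_k(n)\ne e_k(0)$. Applying \eqref{eq:g} to $e_k-e_k(0)$ gives
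\[
g_k(x)-e_k(0)=\binom Nn\bigl(e_k(n)-e_k(0)\bigr)x^n+O(x^{n+1})\qquad\text{as }x\to0.
\]
Since $n\ge1$, the function $g_k$ is nonconstant. By Lemma~\ref{lem:indep}, Condition~\ref{cond} fails, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
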